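\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\BB{\mathbb B}
\def\ZZ{\mathbb Z}
\def\YY{\mathbb Y}
\def\bx{\mathbf{x}}
\def\bc{\mathbf{c}}
\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Signatures in Pseudo-Boolean Optimization:\\ Polynomial Delay Generation and Dynamic Programming beyond Knowledge Compilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
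We consider the maximization of a weighted sum of terms, each a product of binary variables and their complements. The signature of an assignment is the set of terms that it makes true. Boros recently used signatures to solve many instances without complemented variables. With complements, even recognizing a signature is NP-complete.

We show that the signatures of an arbitrary family of terms, or equivalently of an arbitrary CNF, can nevertheless be generated with polynomial delay, using memory that grows with the output. We then introduce the signature width of a binary tree on the variables. Given such a tree, we solve the maximization problem in time polynomial in the input size and in this width. No tree is needed when the nonlinear terms have polynomially many signatures. A decomposition of ps-width $k$ yields a tree of signature width at most $k^2$. On the other hand, we construct CNFs of polynomial signature width that have no polynomial size DNNF. Thus the new class is not covered by the DNNF compilation approach, which explains the tractability of bounded incidence tree-width, $\beta$-acyclicity and polynomial ps-width.
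\end{abstract}

\section{Introduction}\label{s-intro}

Let $\BB=\{0,1\}$ and $V=[n]$, and let $x_v$, $v\in V$ be binary variables. The \emph{literals} are the variables $x_v$ and their complements $\bar x_v=1-x_v$. A \emph{term} is a set $H$ of literals with no complementary pair, and $y_H(\bx)$ is the product of its literals, with $y_\emptyset=1$. Families of terms are indexed, so repetitions are allowed. For a family $\cH$ of $m$ terms and $\bc\in\ZZ^\cH$ we study the binary polynomial optimization problem with literals,
\begin{equation}\label{e-BPO}
\max_{\bx\in\BB^V} f(\bx), \qquad\text{where}\qquad f(\bx)~=~\sum_{H\in\cH}c_H\,y_H(\bx).
\end{equation}
This includes the optimization of posiforms \cite{BH}. It also includes weighted Max-SAT, since a clause is the negation of a term. Multiplying out the complements may increase the number of terms exponentially.

The \emph{signature} of $\bx$ and the set of all signatures of $\cH$ are
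\[
\sigma_\cH(\bx)=\{H\in\cH\mid y_H(\bx)=1\}
\qquad\text{and}\qquad
\YY_\cH=\{\sigma_\cH(\bx)\mid \bx\in\BB^V\}.
\]
Our starting point is the paper of Boros \cite{Boros}, which treats \emph{positive} terms, that is, terms without complements. It shows that eliminating a few variables creates at most one monomial for each signature of what remains of the affected terms. This gives a common algorithm for bounded tree-width \cite{CHJ}, $\beta$-acyclic \cite{DD}, circular interval and other hypergraphs. The algorithm relies on the fact that signatures of positive terms correspond to unions of sets, and so can be generated with polynomial delay.

For general terms, deciding whether $\emptyset\in\YY_\cH$ is the satisfiability problem. B\'erczi et al.\ \cite{Berczi} formulated the signature generation problem for arbitrary CNFs. They obtained polynomial delay for hereditarily tractable formulas and, answering a question of Kr\"oll, incremental polynomial time for bounded clause size; see also \cite{CDOV}. In the context of network verification, Boufkhad et al.\ \cite{Boufkhad} computed all $K$ signatures of arbitrary terms in $O(nmK^2)$ time. Their bound becomes linear in $K$, up to polynomial factors, when the signatures have logarithmic size. A similar refinement method was used for coverage functions in \cite{CH}. To our knowledge, polynomial delay was not known even for 3-CNFs.

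For optimization, S{\ae}ther, Telle and Vatshelle \cite{STV} solved weighted Max-SAT in polynomial time given a decomposition of polynomial \emph{ps-width}. Del Pia \cite{DelPia} developed a related parameter for separable discrete problems. Formulas of polynomial ps-width have polynomial size circuits in decomposable negation normal form (DNNF) \cite{BCMS15}. These are $\wedge,\vee$-circuits over literals in which the inputs of each conjunction depend on disjoint sets of variables \cite{DM}. Capelli, Del Pia and Di Gregorio \cite{CDD} showed that compilation into DNNF also solves binary polynomial optimization for $\beta$-acyclic hypergraphs and for bounded incidence tree-width. Recently de Colnet and Szeider \cite{CS} represented Boolean functions through the ranks of their cut matrices. Using \cite{VS}, they separated this representation from \emph{structured} DNNFs, in which all conjunctions follow one tree.

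\subsection{Our Contributions}

We show that the number of signatures controls the complexity of \eqref{e-BPO} for arbitrary terms, and that it leads to tractable problems which have no small DNNF.

Our first result (Theorem \ref{t-generation}) generates the signatures of any family of terms with delay $O(nm(n+m))$, each with the number of assignments that produce it. The memory used grows with the output. In particular, the optimum of \eqref{e-BPO} is found in time linear in $|\YY_\cH|$, up to a polynomial factor. This exponent is best possible under the Strong Exponential Time Hypothesis. We add the terms one by one, as in \cite{Boufkhad}. The new ingredient is a counting recursion in which each signature contributes to at most one other signature per variable.

Our main result (Theorem \ref{t-main}) is a dynamic programming algorithm along a given binary tree on the variables. A term crossing a cut of the tree may be represented by its part on either side, or by the whole term. The \emph{signature width} is the number of signatures of these representatives, minimized over the choices and maximized over the cuts. Our algorithm is polynomial in the input size and in this width, and it makes suitable choices by itself. It also works over a feasible set given by a DNNF.

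The first two choices correspond to ps-width. The third is new, and it can save much: pairwise conflicting terms have at most $m+1$ signatures, while their parts may have exponentially many. A partial assignment does not determine the value of a whole term, so these signatures cannot serve as states. Instead, we use them to index the coordinates of a vector space, and keep a maximum weight basis. Pruning by a basis is the rank based method of Bodlaender et al.\ \cite{BCKN}; see also \cite{RS}.

In Section \ref{s-applications} we apply this to families with few signatures and an arbitrary linear part, and to ps-width. We also extend the elimination scheme of \cite{Boros} to literals and to given nest sets of unbounded size. Finally, Theorem \ref{t-separation} gives CNFs of signature width at most $n$ for which every DNNF, structured or not, has superpolynomial size. We do not solve the problem of finding a good tree or a good elimination order.

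\section{Signatures of terms}

For $\tau\subseteq\cH$ let $U(\tau)$ be the union of the terms in $\tau$, and call $\tau$ \emph{consistent} if $U(\tau)$ is a term. Every signature is consistent, and for consistent $\tau$ we have
\begin{equation}\label{e-contain}
y_{U(\tau)}(\bx)=1 \quad\Longleftrightarrow\quad \tau\subseteq\sigma_\cH(\bx).
\end{equation}
For any two families it is also clear that
\begin{equation}\label{e-product}
|\YY_\cG|~\le~|\YY_{\cG\cup\cH}|~\le~|\YY_\cG|\,|\YY_\cH|.
\end{equation}
Logarithms are in base $2$.

\subsection{Generating signatures}

The \emph{multiplicity} $N(\sigma)$ of $\sigma\subseteq\cH$ is the number of $\bx\in\BB^V$ with $\sigma_\cH(\bx)=\sigma$. Let us call $\cC\subseteq 2^\cH$ \emph{upper complete} if every signature that contains a member of $\cC$ belongs to $\cC$. The members of $\cC$ need not be signatures.

\begin{lemma}\label{l-count}
The multiplicities of all members of an upper complete family $\cC$ can be computed in $O(|\cC|\,n(n+m))$ time.
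\end{lemma}

\begin{proof}
Inconsistent members have multiplicity zero, and we remove them. This preserves upper completeness. For $\sigma\in\cC$ define $\lambda(\sigma)\in\BB^V$ by setting $\lambda_v(\sigma)=1$ exactly when $x_v\in U(\sigma)$. This is the componentwise smallest assignment that makes all terms of $\sigma$ true. For $i=0,\dots,n$ let
\[
N_i(\sigma)~=~\big|\{\bx\in\BB^V\mid \sigma_\cH(\bx)=\sigma,~ x_v=\lambda_v(\sigma)\text{ for all }v\le i\}\big|.
\]
Then $N_0=N$, while $N_n(\sigma)$ is obtained by evaluating the terms at $\lambda(\sigma)$. We show how to get $N_{i-1}$ from $N_i$.

Let $\cM_i$ consist of the terms containing $x_i$ or $\bar x_i$. If $\sigma$ meets $\cM_i$, then it forces $x_i=\lambda_i(\sigma)$, and so $N_{i-1}(\sigma)=N_i(\sigma)$. Otherwise define
\[
\cE_i(\sigma)=\{\tau\in\cC\mid \tau\ne\sigma,~\tau\setminus\cM_i=\sigma,~\lambda_v(\tau)=\lambda_v(\sigma)\text{ for all }v<i\}.
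\]
We claim that
\begin{equation}\label{e-recursion}
N_{i-1}(\sigma)~=~2N_i(\sigma)+\sum_{\tau\in\cE_i(\sigma)}(-1)^{\lambda_i(\tau)}N_i(\tau).
\end{equation}
To see this, consider
\[
A=\{\bx\in\BB^V\mid \sigma_\cH(\bx)\setminus\cM_i=\sigma,~x_v=\lambda_v(\sigma)\text{ for all }v<i\}.
\]
Suppose that $\bx\in A$ has signature $\tau\ne\sigma$. Then $\tau\supseteq\sigma$, so $\tau\in\cC$. Moreover $\lambda(\sigma)\le\lambda(\tau)\le\bx$, so these three vectors agree before position $i$, and $\tau\in\cE_i(\sigma)$. Every $\tau\in\cE_i(\sigma)$ meets $\cM_i$. Hence $A$ has exactly $N_i(\tau)$ points of signature $\tau$, and all of them have $x_i=\lambda_i(\tau)$.

Since $\lambda_i(\sigma)=0$, the points of $A$ of signature $\sigma$ consist of $N_i(\sigma)$ points with $x_i=0$ and $N_{i-1}(\sigma)-N_i(\sigma)$ points with $x_i=1$. Flipping $x_i$ maps $A$ to itself, so $\sum_{\bx\in A}(-1)^{x_i}=0$. Grouping this sum by signatures gives \eqref{e-recursion}.

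For a fixed $i$, a set $\tau$ can belong to $\cE_i(\sigma)$ only for $\sigma=\tau\setminus\cM_i$. With $\cC$ stored in a binary trie, we locate this $\sigma$, compare the two $\lambda$ vectors, and add an $O(n)$-bit number in $O(n+m)$ time. Computing $\lambda$ and $N_n$ takes $O(nm)$ time per member, and the bound follows.
\end{proof}

Let $\cH=\{H_1,\dots,H_m\}$. We say that $\sigma$ \emph{precedes} $\tau$ if the first term of their symmetric difference belongs to $\sigma$. In this linear order a set precedes all of its proper subsets.

\begin{theorem}\label{t-generation}
For any family $\cH$ of terms and any integer $t\ge1$, the first $t'=\min\{t,|\YY_\cH|\}$ signatures and their multiplicities can be computed in $O(t'nm(n+m))$ time. All signatures can be generated in this order, with their multiplicities, with delay $O(nm(n+m))$.
\end{theorem}

\begin{proof}
Let $\cH_j=\{H_1,\dots,H_j\}$, and let $\cL_j$ consist of the first $\min\{t,|\YY_{\cH_j}|\}$ signatures of $\cH_j$. Then $\cL_0=\{\emptyset\}$, and $|\cL_j|\le t'$ by \eqref{e-product}. Given $\cL_j$, form
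\[
\cC=\{\sigma\subseteq\cH_{j+1}\mid\sigma\cap\cH_j\in\cL_j\},
\]
which has $2|\cL_j|$ members. If a signature $\tau$ of $\cH_{j+1}$ precedes some $\sigma\in\cC$, then $\tau\cap\cH_j$ is a signature of $\cH_j$ that precedes or equals $\sigma\cap\cH_j$. Hence $\tau\in\cC$. Thus $\cC$ is upper complete for $\cH_{j+1}$, and the signatures in it form an initial segment of $\YY_{\cH_{j+1}}$.

Every member of $\cL_j$ extends to a signature, so this segment has at least $|\cL_j|$ members. If $|\cL_j|<t$, it is all of $\YY_{\cH_{j+1}}$. In either case it contains $\cL_{j+1}$, which we therefore obtain by Lemma \ref{l-count}. Repeating this $m$ times proves the first claim.

For the second we use the standard buffering argument (see e.g., \cite{CapStr}). Run the algorithm for $t=1,2,4,\dots$. A run that finds $t$ signatures finds at least $t/2$ new ones. We output these at equal intervals during the next run, which takes $O(tnm(n+m))$ time. When a run finds fewer than $t$ signatures, we output the remaining ones and stop.
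\end{proof}

\begin{corollary}\label{c-linear}
The optimum value of \eqref{e-BPO}, and the number $N(\emptyset)$ of models of the CNF $\bigwedge_{H\in\cH}\neg y_H$, can be computed with $O(|\YY_\cH|\,nm(n+m))$ operations. \qed
\end{corollary}

Since $|\YY_\cH|\le2^n$, a bound of $|\YY_\cH|^{1-\varepsilon}(n+m)^{O(1)}$ would contradict the Strong Exponential Time Hypothesis \cite{IP}. Note also that the order in Theorem \ref{t-generation} cannot be reversed unless $\mathrm{P}=\mathrm{NP}$, because the last signature is $\emptyset$ exactly when the CNF is satisfiable.

\subsection{Pruning partial assignments}

Let us fix a partition $V=X\cup Y$. The \emph{trace} $H^X$ of a term consists of its literals on variables of $X$, so that $y_H(\bu,\bz)=y_{H^X}(\bu)\,y_{H^Y}(\bz)$ for $\bu\in\BB^X$ and $\bz\in\BB^Y$. As in \cite{Boros}, we split $\cH$ into the family $\cP$ of terms with $H^Y=\emptyset$, the family $\cQ$ of \emph{crossing} terms, for which both traces are nonempty, and the family $\cR$ of remaining terms.

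\begin{definition}\label{d-border}
A \emph{border} of $X$ is a family obtained from $\cQ$ by choosing a \emph{type} for each $H\in\cQ$: we replace $H$ by $H^X$ (\emph{inner}), replace it by $H^Y$ (\emph{outer}), or keep it (\emph{whole}). We denote by $\kappa(X)$ the smallest number of signatures of a border of $X$.
\end{definition}

We say that $R\subseteq S$ \emph{represents} a set $S\subseteq\BB^X$ if for all $\bu\in S$ and $\bz\in\BB^Y$ there is a $\bu'\in R$ with $f(\bu',\bz)\ge f(\bu,\bz)$. This relation is transitive.

We shall use M\"obius inversion in the following form. For a finite family $\Sigma$ of sets and $\mu:\Sigma\to\ZZ$, the recursion $\delta(\sigma)=\mu(\sigma)-\sum_{\tau\in\Sigma,\,\tau\subsetneq\sigma}\delta(\tau)$ defines integers with
\begin{equation}\label{e-inversion}
\mu(\sigma)~=~\sum_{\tau\in\Sigma,~\tau\subseteq\sigma}\delta(\tau)\qquad\text{for all }\sigma\in\Sigma.
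\end{equation}

\begin{lemma}\label{l-prune}
Given a border $\cB$ of $X$ and a list $S\subseteq\BB^X$, we can find a set of size at most $|\YY_\cB|$ that represents $S$, with a number of operations polynomial in $n$, $m$, $|S|$ and $|\YY_\cB|$.
\end{lemma}

\begin{proof}
Let $\cO$ consist of the outer members of $\cB$, and $\cA$ of the inner and whole ones. Generate $\YY_\cB$ by Theorem \ref{t-generation}, and for each $\omega\in\YY_\cO$ set
\[
\Sigma_\omega=\{\sigma\cap\cA\mid\sigma\in\YY_\cB,~\sigma\cap\cO=\omega\}.
\]
The sizes of these families sum to $|\YY_\cB|$. To $\bu\in\BB^X$ we associate a weight and a vector over the two element field:
\begin{align}
g_\omega(\bu)&=\sum_{H\in\cP}c_H\,y_H(\bu)+\sum_{H\text{ outer},~H^Y\in\omega}c_H\,y_{H^X}(\bu),\label{e-weight}\\
\varphi_\omega(\bu)&=\big(y_{U(\tau)^X}(\bu)\mid\tau\in\Sigma_\omega\big).\nonumber
\end{align}
For each $\omega$, scan $S$ in nonincreasing order of $g_\omega$, and put an element into $R_\omega$ if its vector is not in the span of the vectors of the elements already there. Then $|R_\omega|\le|\Sigma_\omega|$, so $R=\bigcup_\omega R_\omega$ has the required size. Sorting and Gaussian elimination give the time bound.

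To prove that $R$ represents $S$, fix $\bu\in S$ and $\bz\in\BB^Y$. Let $\omega=\sigma_\cO(\bz)$ and $\rho=\sigma_\cA(\bu,\bz)$. Outer members depend only on $\bz$, so $\sigma_\cA(\bu',\bz)\in\Sigma_\omega$ for every $\bu'\in\BB^X$. Apply \eqref{e-inversion} to the indicator function of $\rho$ on $\Sigma_\omega$. By \eqref{e-contain} we get, for all $\bu'\in\BB^X$,
\begin{equation}\label{e-form}
\sum_{\tau\in\Sigma_\omega}\delta(\tau)\,y_{U(\tau)^Y}(\bz)\,y_{U(\tau)^X}(\bu')~=~
\begin{cases}1&\text{if }\sigma_\cA(\bu',\bz)=\rho,\\0&\text{otherwise.}\end{cases}
\end{equation}
Modulo $2$ the left hand side is a linear form in $\varphi_\omega(\bu')$, and its value at $\varphi_\omega(\bu)$ is $1$. By the order of the scan, $\varphi_\omega(\bu)$ is a sum of vectors $\varphi_\omega(\bu')$ with $\bu'\in R_\omega$ and $g_\omega(\bu')\ge g_\omega(\bu)$. The form is nonzero at one of them, and for this $\bu'$ we have $\sigma_\cA(\bu',\bz)=\rho$ by \eqref{e-form}.

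Consequently, each crossing term of inner or whole type has the same value at $(\bu,\bz)$ and at $(\bu',\bz)$. So does each term of $\cR$. All other terms are accounted for in \eqref{e-weight}, and thus
\[
f(\bu',\bz)-f(\bu,\bz)~=~g_\omega(\bu')-g_\omega(\bu)~\ge~0.\qedhere
\]
\end{proof}

There are $3^{|\cQ|}$ borders. We show next that a good one can be found by load balancing, using the entropy argument behind Shearer's lemma \cite{CGFS}. Here it matters that Theorem \ref{t-generation} can stop early.

\begin{lemma}\label{l-border}
A border of $X$ with at most $64\kappa(X)^3$ signatures can be found in time polynomial in $n$, $m$ and $\kappa(X)$.
\end{lemma}

\begin{proof}
Write $\cQ=\{H_1,\dots,H_q\}$. For $K=1,2,4,\dots$ we set $L=(2K)^3$, give each of the three types of each $H_i$ a load of zero, and perform at most $q+1$ rounds of the following kind.

Form a border by choosing a type of least load for each $H_i$, and apply Theorem \ref{t-generation} to it with $t=L$. If it has fewer than $L$ signatures, output it. Otherwise let $(\xi_1,\dots,\xi_q)$ be the characteristic vector of a uniformly random one of the $L$ signatures found. Add the conditional entropy
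\[
a_i~=~\Ent(\xi_i\mid\xi_1,\dots,\xi_{i-1})~\in~[0,1]
\]
to the load of the chosen type of $H_i$. By the chain rule, $\sum_i a_i=\log L$.

Suppose that $K\ge\kappa(X)$, and fix an optimal border. In an unsuccessful round, let $J$ be the set of indices at which the chosen type is the optimal one. Then $(\xi_i\mid i\in J)$ describes a signature of a subfamily of the optimal border, and so it takes at most $K$ values. Since conditioning does not increase entropy,
\[
\sum_{i\in J}a_i~\le~\Ent\big((\xi_i)_{i\in J}\big)~\le~\log K.
\]
After $r$ unsuccessful rounds the optimal types therefore carry a total load of at most $r\log K$. On the other hand, the three loads of a term never differ by more than $1$. Hence the optimal types carry at least $\frac13 r\log L-q=r\log K+r-q$. It follows that $r\le q$, so one of the $q+1$ rounds succeeds. We thus stop with $K<2\kappa(X)$, which gives the claimed size.

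The loads can be compared exactly. Indeed, $2^{La_i}$ is a ratio of two integers of the form $\prod_j n_j^{n_j}$, where the $n_j$ are the frequencies of the prefixes of one length and sum to $L$. Thus $2^{L\cdot\mathrm{load}}$ is a rational number with $O((q+1)L\log L)$ bits.
\end{proof}

\subsection{Algorithmic Consequences}

We state the algorithm in a form that allows constraints. In a \emph{decomposable circuit} $D$, every gate $g$ has a \emph{scope} $X_g\subseteq V$ and a set $S_g\subseteq\BB^{X_g}$, and is of one of three kinds:
\begin{itemize}
\item an input gate has one variable as its scope, and $S_g$ is a nonempty subset of $\BB$;
\item a product gate has two predecessors $a,b$ with disjoint scopes, $X_g=X_a\cup X_b$ and $S_g=S_a\times S_b$;
\item a union gate has two predecessors $a,b$ with $X_a=X_b=X_g$, and $S_g=S_a\cup S_b$.
\end{itemize}
The output gate has scope $V$, and we denote its set by $S_D$. Every satisfiable DNNF can be put in this form in polynomial time, by removing constants and smoothing \cite{DM}.

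A \emph{layout} is a rooted binary tree whose leaves are the variables. We view it as a circuit with $S_g=\BB$ at the leaves and product gates elsewhere, so that $S_D=\BB^V$.

\begin{definition}\label{d-width}
The \emph{signature width} of $\cH$ on a layout or decomposable circuit $D$ is the maximum of $\kappa(X_g)$ over the gates $g$ of $D$.
\end{definition}

\medskip
\noindent\textsc{Procedure SBP} (Signature Based Pruning)

\noindent\hspace*{0.6cm}\textbf{Input}: terms $\cH$, coefficients $\bc\in\ZZ^\cH$, and a decomposable circuit $D$.

\noindent\hspace*{0.6cm}\textbf{For} each gate $g$, after its predecessors $a,b$ (if any), \textbf{do}:

\noindent\hspace*{1.2cm}\textbf{Step 1}: Let $S$ be $S_g$ (input), $R_a\times R_b$ (product) or $R_a\cup R_b$ (union).

\noindent\hspace*{1.2cm}\textbf{Step 2}: Find a border of $X_g$ by Lemma \ref{l-border}.

\noindent\hspace*{1.2cm}\textbf{Step 3}: Find a set $R_g$ representing $S$ by Lemma \ref{l-prune}.

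\noindent\hspace*{0.6cm}\textbf{Output}: a point maximizing $f$ in the set $R_g$ of the output gate.
\medskip

\begin{theorem}\label{t-main}
Let $\cH$ have signature width $K$ on a given decomposable circuit $D$ with $s$ gates. Then \textsc{Procedure SBP} maximizes $f$ over $S_D$ with a number of operations polynomial in $n$, $m$, $s$ and $K$. In particular, problem \eqref{e-BPO} is solvable in strongly polynomial time if a layout of polynomially bounded signature width is given.
\end{theorem}

\begin{proof}
We show by induction that $R_g$ represents $S_g$. By transitivity it is enough to check that the set $S$ of Step 1 does. This is clear for input and union gates. For a product gate, take $(\bu_a,\bu_b)\in S_a\times S_b$ and $\bz\in\BB^{V\setminus X_g}$. Keeping $(\bu_b,\bz)$ fixed, we can replace $\bu_a$ by some $\bu_a'\in R_a$ without decreasing $f$. Keeping $(\bu'_a,\bz)$ fixed, we can then replace $\bu_b$ by some $\bu_b'\in R_b$ in the same way. This completes the induction. At the output gate the scope is $V$, so $R_g$ contains an optimal point.

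By Lemmas \ref{l-prune} and \ref{l-border}, every $R_g$ has at most $64K^3$ elements, and every step takes polynomially many operations. The coefficients are used only to form and compare sums of subsets of them, which gives the last claim.
\end{proof}

Let us note that the whole type matters mainly in the presence of complements. For positive terms, $y_{H^X}$ arises from $y_H$ by fixing the variables of $Y$ at $1$. Hence, by \eqref{e-product}, changing all whole members of a border to inner ones at most squares its number of signatures.

\section{Applications}\label{s-applications}

\subsection{Signature Bounded Problems}

The union bounded problems of \cite{Boros} are the families of positive terms with few signatures. The presence of all linear terms already produces $2^n$ signatures, so Corollary \ref{c-linear} does not allow a general linear part. Theorem \ref{t-main} does.

\begin{corollary}\label{c-global}
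If the terms of $\cH$ with at least two literals have $K$ signatures, then \eqref{e-BPO} can be solved with a number of operations polynomial in $n$, $m$ and $K$. No layout needs to be given.
\end{corollary}

\begin{proof}
A term with at most one literal is never crossing. Keeping all crossing terms whole shows that every layout has signature width at most $K$.
\end{proof}

A family is \emph{orthogonal} if no assignment makes two of its terms true, and then it has at most $m+1$ signatures. The corresponding CNFs are the \emph{hitting formulas}, whose models are easy to count \cite{Iwama}. Giving each term a large negative coefficient, we can now also maximize any linear function over the models of a hitting formula in strongly polynomial time. This problem is also known as weighted falsifiability of unambiguous DNFs.

\subsection{Bounded ps-width and compilable families}

In our notation, a decomposition of \emph{ps-width} at most $k$ \cite{STV} is a rooted binary tree whose leaves are the variables and the terms, with the following property. If $X$ and $\cG$ are the variables and terms below a node, then each of the families $\{H^X\mid H\notin\cG\}$ and $\{H^{V\setminus X}\mid H\in\cG\}$ has at most $k$ signatures.

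\begin{corollary}\label{c-closure}
Let $\cH$ and $\cW$ be given families of terms, with $|\YY_\cW|\le K$.
\begin{itemize}
\item[(i)] A decomposition of $\cH$ of ps-width $k$ yields a layout on which $\cH\cup\cW$ has signature width at most $k^2K$.
\item[(ii)] Given a DNNF of size $s$ for the set $\{(\bx,(y_H(\bx))_{H\in\cH})\mid\bx\in\BB^V\}$, problem \eqref{e-BPO} for $\cH\cup\cW$ can be solved with a number of operations polynomial in $n$, $|\cH|$, $|\cW|$, $s$ and $K$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), restrict the tree to the leaves that are variables. At a node with sets $X$ and $\cG$, make the crossing terms of $\cG$ outer, those of $\cH\setminus\cG$ inner, and those of $\cW$ whole. The bound follows by \eqref{e-product}.

For (ii), regard the $y_H$, $H\in\cH$ as new variables, constrained by the DNNF. All nonlinear terms of the objective then belong to $\cW$. Hence the signature width on this circuit is at most $K$, and Theorem \ref{t-main} applies.
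\end{proof}

The DNNF in (ii) can be constructed in polynomial time for $\beta$-acyclic hypergraphs and for hypergraphs of bounded incidence tree-width \cite{CDD}. These classes thus remain tractable after adding any specified family with polynomially many signatures, however its terms are placed in the hypergraph.

\subsection{Nest sets of arbitrary size}

We now extend the projection formula of \cite{Boros} to literals. For a partition $V=X\cup Y$, let $f^Y(\bz)=\max_{\bu\in\BB^X}f(\bu,\bz)$. Let $\cT=\{H^Y\mid H\in\cQ\}$ be the border in which every type is outer.

\begin{definition}
A nonempty set $X\subseteq V$, together with a layout of $X$, is a \emph{$K$-nest} if $|\YY_\cT|\le K$ and the family $\{H^X\mid H\in\cH\}$ has signature width at most $K$ on this layout.
\end{definition}

The second condition holds for every layout if $2^{|X|}\le K$. Hence a $(\tau,K)$-nest set in the sense of \cite{Boros} is a $\max\{2^\tau,K\}$-nest.

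\begin{theorem}\label{t-projection}
For $\omega\in\YY_\cT$ let $\mu(\omega)$ be the maximum over $\BB^X$ of the function $g_\omega$ in \eqref{e-weight}, and define $\delta$ by \eqref{e-inversion} with $\Sigma=\YY_\cT$. Then
\begin{equation}\label{e-projection}
f^Y(\bz)~=~\sum_{H\in\cR}c_H\,y_H(\bz)+\sum_{\omega\in\YY_\cT}\delta(\omega)\,y_{U(\omega)}(\bz).
\end{equation}
Suppose further that we are given a partition $X_1,\dots,X_r$ of $V$, with layouts, such that each $X_i$ is a $K$-nest of the expression obtained by eliminating $X_1,\dots,X_{i-1}$ through \eqref{e-projection}. Then \eqref{e-BPO} can be solved in time polynomial in the input size and $K$.
\end{theorem}

\begin{proof}
By definition, $f^Y(\bz)=\sum_{H\in\cR}c_Hy_H(\bz)+\mu(\sigma_\cT(\bz))$. Thus \eqref{e-projection} follows from \eqref{e-contain} and \eqref{e-inversion}. For a $K$-nest we generate $\YY_\cT$ by Theorem \ref{t-generation}, and compute each $\mu(\omega)$ with a maximizer by Theorem \ref{t-main}. An elimination adds at most $K$ terms, so there are never more than $m+nK$. After the last elimination the stored maximizers, used in reverse order, give an optimal point.

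It remains to bound the numbers. Let $Z$ be the sum of the absolute values of the current coefficients, so that $|\mu(\omega)|\le Z$. A signature $\omega$ consists of all $T\in\cT$ with $T\subseteq U(\omega)$. Hence $U$ increases strictly along a chain of signatures, and a chain has at most $n+1$ members. If the longest chain with top $\omega$ has $h+1$ members, then $|\delta(\omega)|\le ZK^h$ by induction, since $Z+(K-1)ZK^{h-1}\le ZK^h$ for $h\ge1$. An elimination therefore multiplies $Z$ by at most $1+K^{n+1}$, and all eliminations together add $O(n^2\log 2K)$ bits.
\end{proof}

\subsection{Problems with no small DNNF}

We finish by showing that Theorem \ref{t-main}, even for layouts, covers formulas that cannot be compiled efficiently. A \emph{rectangle} is a set $A\times B$, where $A$ and $B$ are sets of assignments to the two sides of a partition of the variables. It is \emph{balanced} if neither side has more than two thirds of the variables. We need two known results.

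\begin{theorem}[\cite{BCMS16}]\label{t-rectangles}
If a Boolean function has a DNNF of size $s$, then its set of models is a union of at most $s+1$ balanced rectangles, possibly with different partitions. \qed
\end{theorem}

\begin{theorem}[\cite{BBGJK,GLMWZ}; see {\cite[Section 2.2]{GKY}}]\label{t-hard}
For every $k\ge 2$ there is a function $F:\BB^\ell\times\BB^\ell\to\BB$ with $\ell\le k^{O(1)}$ that has an orthogonal DNF with $O(k\log k)$ literals per term, and such that $2^{k^2/(\log k)^{O(1)}}$ sets $A\times B\subseteq F^{-1}(0)$, with $A,B\subseteq\BB^\ell$, are needed to cover $F^{-1}(0)$. \qed
\end{theorem}

Theorem \ref{t-hard} concerns one fixed partition, and it was used in \cite{VS} against structured DNNFs. To handle all partitions, we tie the variables into groups by parity equations. A large rectangle will then have to respect the hard partition of some copy of $F$, up to a few variables.

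\begin{theorem}\label{t-separation}
For infinitely many $n$ there are a family $\cH$ of at most $n$ terms in $n$ variables and a layout of signature width at most $n$, such that every DNNF for $\Phi=\bigwedge_{H\in\cH}\neg y_H$ has size $n^{\Omega((\log n)^{1/8})}$.
\end{theorem}

\begin{proof}
Let $r$ be a large integer, $d=r^6$ and $w=r^8$. Take $F$ from Theorem \ref{t-hard} with $k=r^5$. Its terms have at most $d$ literals, and at least $2^{r^9}$ rectangles are needed to cover $F^{-1}(0)$. Adding unused arguments, we may assume that $100w\le\ell\le r^{O(1)}$.

\smallskip
\emph{Construction.} The variables form $r$ groups of equal size. For each $j\ne i$, group $i$ encodes a vector $\xi_{ij}\in\BB^\ell$ of \emph{data bits}. Each data bit is the sum $p\oplus q$ of two variables of its own, called \emph{heads}. A group thus has $J=2\ell(r-1)$ heads. It also has $w$ variables called \emph{hubs}, and a variable $z_{a,u}$ for each of its hubs $a$ and heads $u$. The \emph{column} of a head $u$ consists of $u$ and the $w$ variables $z_{a,u}$. There are two kinds of terms.
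\begin{itemize}
\item[(a)] For each $z_{a,u}$, we take the four terms on $\{a,u,z_{a,u}\}$ that describe the violations of $z_{a,u}=a\oplus u$.
\item[(b)] For each $i<j$, we take the terms of an orthogonal DNF for $F(\xi_{ij},\xi_{ji})$ in the heads. We get it from that of $F$ by replacing each literal with its two possible assignments to $(p,q)$, and multiplying out.
\end{itemize}
The terms of one DNF in (b) describe disjoint subcubes of codimension at most $2d$, so there are at most $4^d$ of them.

\smallskip
\emph{Width.} List the variables group by group. Within a group, list the hubs first and then the columns, each starting with its head. Use the layout whose scopes are the singletons and the initial segments of this list. For a singleton, inner types give at most two signatures.

For an initial segment, make the crossing terms of kind (a) inner. Their traces involve only the hubs of one group and at most one head. Keep the crossing terms of kind (b) whole. By \eqref{e-product} this border has at most
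\[
2^{w+1}(4^d+1)^{r(r-1)/2}~\le~2^{w+1+2dr^2}~=~2^{3w+1}
\]
signatures. Set $n=2^{3w+1}$. For large $r$ there are fewer than $n$ terms and variables, and we append unused variables to the list until there are $n$. Fixing them does not enlarge a DNNF, so we ignore them from now on.

\smallskip
\emph{A random model.} Let $\varepsilon=4\ell\,2^{-r^9}$. There is a nonempty set $Z\subseteq F^{-1}(0)$ such that every rectangle $A\times B\subseteq F^{-1}(0)$ contains at most $\varepsilon|Z|$ of its points. Otherwise we could cover $F^{-1}(0)$ greedily by $2\ell/\varepsilon<2^{r^9}$ rectangles, because $4^\ell(1-\varepsilon)^{2\ell/\varepsilon}<1$.

Choose the pairs $(\xi_{ij},\xi_{ji})$, $i<j$ uniformly from $Z$, and choose all hubs and the first head $p$ of every data bit uniformly from $\BB$, all independently. These choices extend to a unique model of $\Phi$. We bound the probability that it lies in a given nonempty balanced rectangle $\Gamma$ of models.

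Call a variable \emph{constant} if it takes a single value on $\Gamma$. If a triple $\{a,u,z_{a,u}\}$ meets both sides of the partition of $\Gamma$, then its variable that is alone on its side is constant. Indeed, that variable equals the sum of the other two, and these can be held fixed while its own side varies. Call a column \emph{pinned} if it contains a constant variable. Call a group \emph{frozen} if all of its hubs are constant or at least $2w$ of its columns are pinned.

\smallskip
\emph{Case 1: at least $r/10$ groups are frozen.} Conditioned on the data bits, the groups are independent. The constant variables of a frozen group take their prescribed values with probability at most $2^{-w}$. This is clear if all hubs are constant. Otherwise the pinned columns belong to at least $w$ different data bits, and once the hubs are chosen, each of these columns prescribes the variable $p$ of its data bit. Hence $\Gamma$ has probability at most $2^{-wr/10}=2^{-r^9/10}$.

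\smallskip
\emph{Case 2: fewer than $r/10$ groups are frozen.} In each group that is not frozen, choose a nonconstant hub $a_0$, and call its side the \emph{home} of the group. Let $u$ be the head of an unpinned column of this group. The triple $\{a_0,u,z_{a_0,u}\}$ has no constant variable, so $u$ is at home. If some $z_{a,u}$ were on the other side, then $u$ or $z_{a,u}$ would be alone in their triple, and hence constant. Thus the entire column is at home. The fraction of the group's variables that are at home is therefore at least $(J-2w)/(J+1)\ge0.9$.

Since $0.9\cdot0.9>2/3$ and $\Gamma$ is balanced, two groups $i<j$ that are not frozen have different homes. Fewer than $4w$ of their heads are away from home. The values of these heads split $\Gamma$ into at most $2^{4w}$ rectangles. On each of them $\xi_{ij}$ depends only on one side and $\xi_{ji}$ only on the other. The pairs $(\xi_{ij},\xi_{ji})$ occurring there thus form a set $A\times B\subseteq F^{-1}(0)$. Hence $\Gamma$ has probability at most $2^{4w}\varepsilon$, which is at most $2^{-r^9/10}$ for large $r$.

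\smallskip
By Theorem \ref{t-rectangles}, every DNNF for $\Phi$ has size at least $2^{r^9/10}-1$. Since $\log n=3r^8+1$, the claim follows.
\end{proof}

A CNF of ps-width $k$ has a DNNF of size polynomial in $k$, $n$ and $m$ \cite{BCMS15}, so these families have superpolynomial ps-width. Nor does the set in Corollary \ref{c-closure}(ii), on which the method of \cite{CDD} is based, have a polynomial size DNNF for them, since fixing all its coordinates $y_H$ at $0$ gives $\Phi$. Yet, on the layout above, \textsc{Procedure SBP} solves \eqref{e-BPO} for these families in strongly polynomial time, for all coefficients and with any linear part added.

\end{document}
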